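\documentclass[a4paper]{amsart}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Uad}{\mathcal U^{t,y}_{\mathrm{ad}}}

\begin{document}

\title[Unique bang-bang policies for pumped hydroelectric networks]
{Uniqueness and bang-bang structure of optimal pumped hydroelectric
production without controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a network of finite reservoirs, connected by turbines and pumps with constant yields, which trades at a price given by an It\^o process in a Brownian filtration. The inflows are bounded and deterministic, and no controllability or constraint qualification is assumed. We prove that the optimal power output is unique if the drift of the price is almost everywhere nonzero. If moreover no path or cycle of the network has zero net yield, the whole optimal control is unique and bang-bang: at almost every time there are no more machines at part load than full or empty reservoirs. Analogous statements hold when all machines have ramping limits. For positive diffusion prices and no ramping limits the control is a feedback, given explicitly by the value function in the interior of the controllable region. For dams in series we also prove that the closed-loop equation has exactly one solution along almost every price path, and that the optimal control remains unique under arbitrary bounded adapted inflows.
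\end{abstract}

\maketitle

\section{Introduction}

A pumped hydroelectric storage system earns money by moving water among reservoirs of finite size as the electricity price fluctuates. Its owner needs the value of the plant, and above all a rule that says which turbines and pumps to run, given the time, the price and the water levels.

Mathematical programming methods handle large networks, see e.g.\ \cite{LWM}, but say little about the form of this rule. Stochastic control in continuous time \cite{CF,SW,TDR} promises a feedback, namely the maximizer of the Hamiltonian in the Hamilton-Jacobi-Bellman (HJB) equation. The usual theory of this equation under state constraints requires controllability, which fails as soon as an inflow can exceed the discharge capacity. Picarelli and Vargiolu \cite{PV} showed, by the level-set method of \cite{BPZ}, how to recover the value function and an optimal control of a two-dam system in this situation. In their experiments with one dam the computed policy is bang-bang and increasing in the price, with or without controllability.

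There are two obstacles to proving such a structure. First, the Hamiltonian is piecewise linear in the control, so it does not determine the control when the price equals the marginal value of water. The levels are not diffusive and the value function can have kinks, so it is not evident that optimal trajectories spend zero time in such ties. The set of tie times could also have positive measure and contain no interval. Second, ties are normally studied through adjoint processes, the \textit{water values}. The qualification conditions that provide these, such as strict feasibility and relatively complete recourse \cite{RW}, are not available without controllability.

For deterministic prices, extreme points and uniqueness are studied in continuous linear programming \cite{ANP,Weiss}, and water values in \cite{HW}. The closest stochastic results concern a single stock. For swing contracts, bang-bang optimal controls in discrete time are obtained in \cite{BBP}, and a candidate feedback in continuous time is derived in \cite{BCV}. Bender and Dokuchaev \cite{BD} characterize the optimal controls by the sign of a switching process, which leaves them undetermined at ties. For a single storage, Shardin and Sz\"olgyenyi \cite{SS} prove admissibility of a numerically computed threshold rule under conditions on its switching surfaces. Compactness methods \cite{ENJ} give Markovian optimal controls in a weak sense, but neither uniqueness nor structure.

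In this paper we treat arbitrary networks with constant yields and bounded deterministic inflows, from any initial state for which the constraints can be met. The price is an It\^o process in a Brownian filtration, possibly non-Markovian, with almost everywhere nonzero drift. Our main result (Theorems \ref{teo:main} and \ref{teo:unique}) is that the optimal power output is then unique. If no path or cycle has zero net yield, as is the case for dams in series, then the whole control is unique and bang-bang. The result also covers ramping limits on all machines and, without ramping, random inflows under which every state remains viable. For positive diffusion prices and no ramping we deduce that the control is a feedback. In the interior of the controllable region we express it through a one-sided derivative of the value function (Theorem \ref{teo:feedback}).

For dams in series, still without ramping, the closed-loop equation is uniquely solvable along almost every price path. The feedback is monotone in a mean-reverting price if there are no pumps, and also for one pumped dam under the price models of \cite{PV}. This proves the two numerical observations recalled above. Uniqueness of the optimal control for dams in series holds even with arbitrary bounded adapted inflows.

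The main new step is a local construction of water values. We perturb the control on a set of part-load times, and then have to undo the perturbation before the constraints are violated. This is easy for an operator who knows the future. By convexity, the conditional expectation of that operator's correction is feasible too, and it is not anticipating. A duality argument then shows that the revenue of the perturbed route agrees with a martingale on the part-load set. To conclude we use an auxiliary lemma on It\^o processes, proved with the coupling technique of Tsirelson \cite{Ts} and Warren \cite{Wa}. The comparison arguments for dams in series adapt standard lattice techniques \cite{Mu,To}.

Section \ref{sec:problem} describes the model and Section \ref{sec:ito} contains the auxiliary lemma. The main result is proved in Section \ref{sec:main}. Section \ref{sec:feedback} deals with feedbacks and Section \ref{sec:series} with dams in series. Section \ref{sec:examples} shows by examples why the assumptions are there.

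\section{Formulation of the problem and main assumptions}\label{sec:problem}

Let $B$ be the canonical $d$-dimensional Brownian motion on $[0,T]$ and $\mathbb F=(\F_s)$ its augmented natural filtration. For processes, ``a.e.'' refers to $\mathrm ds\otimes\mathrm d\mathbb P$. An It\^o process has the form $q_0+\int_0^\cdot g\dd s+\int_0^\cdot h\dd B$, with $g,h$ progressively measurable and $\int_0^T(|g|+|h|^2)\dd s<\infty$ a.s. We call $g$ its drift. Every $\mathbb F$-martingale is an It\^o process with zero drift.

There are $N$ reservoirs and $M$ machines. The flows $u$ and the levels $Y$ are linked by
\begin{equation}\label{eq:state}
\mathrm dY_s=(\beta_s+Au_s)\dd s\qquad s\in[t,T],\qquad Y_t=y,
\end{equation}
where $\beta$ is the net inflow and $A$ is an $N\times M$ matrix with columns $A_e$. For capacities $\bar u_e,\bar y_i\ge0$ we set
$$
U:=\prod_{e=1}^M[0,\bar u_e],\qquad K:=\prod_{i=1}^N[0,\bar y_i].
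$$
We treat two models together, distinguished by an index $k\in\{0,1\}$. If $k=0$, the set $\mathcal U$ of controls consists of all progressively measurable $U$-valued processes. If $k=1$, every machine also has a ramping limit, as in \cite{CF}: controls have Lipschitz paths, a prescribed deterministic initial value, and $|\dot u_e|\le\bar r_e$. The set $\Uad$ consists of the $u\in\mathcal U$ such that $Y_s\in K$ for all $s\in[t,T]$ a.s. The problem is to maximize
\begin{equation}\label{eq:J}
J(u):=\E\Big[\int_t^TP_s\cdot u_s\dd s\Big]\qquad\text{over }u\in\Uad,
\end{equation}
where $P_e$ is the revenue of machine $e$ per unit of water. We assume:
\begin{itemize}
\item[\bf(H1)] $P$ is an $\R^M$-valued It\^o process with drift $\mu$, and $\E\int_0^T|P_s|\dd s<\infty$.
\item[\bf(H2)] $\beta$ is a bounded deterministic Borel function.
\end{itemize}
The main example is a \textit{single price}, $P_s=X_s\kappa$. Here $\kappa_e$ is the energy yield of machine $e$, negative for a pump, and $\kappa\cdot u$ is the power output. Random inflows are allowed under the following alternative to (H2):
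\begin{itemize}
\item[\bf(H2)'] $k=0$, $\beta$ is bounded and progressively measurable, and from any stopping time $\tau$ and any $\F_\tau$-measurable point of $K$ some control keeps the state in $K$ on $[\tau,T]$.
\end{itemize}
For any bounded progressively measurable $\beta$, the set $\Uad$ is convex and weakly compact in $L^2$, and $J$ is weakly continuous on $\mathcal U$. Hence an optimal control exists whenever $\Uad\ne\emptyset$.

Given $u\in\Uad$, machine $e$ is \textit{free} at $(s,\omega)$ if $0<u_{e,s}<\bar u_e$ and, when $k=1$, also $|\dot u_{e,s}|<\bar r_e$. Reservoir $i$ is \textit{binding} if $Y_{i,s}\in\{0,\bar y_i\}$. For a set $E$ of machines and a set $I$ of reservoirs let
$$
\cL(E,I):=\big\{\pi\in\R^M:\ \pi_e=0\text{ for }e\notin E,\ \ (A\pi)_i=0\text{ for }i\in I\big\}.
$$
We write $\cL^u_s$ for this space when $E$ is the set of free machines and $I$ the set of binding reservoirs. It consists of the directions in which the flows can be varied both ways while the binding levels stay fixed. We call $u$ \textit{bang-bang} if $\cL^u_s=\{0\}$ a.e. In that case there are a.e.\ no more free machines than binding reservoirs.

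A vector is \textit{elementary} if it spans a one-dimensional space $\cL(E,I)$. There are finitely many such vectors up to scalars. Our nondegeneracy assumption is:
\begin{itemize}
\item[\bf(H3)] $\mu_s\cdot\pi\ne0$ a.e.\ on $[t,T]\times\Omega$, for every elementary $\pi$.
\end{itemize}

The system is a \textit{network} if each machine carries water from one node to another, the nodes being the reservoirs and the sea. Then $A$ is the incidence matrix of a directed multigraph, without the row of the sea. A \textit{route} is a simple cycle, or a simple path not having the sea as an intermediate node, in the underlying undirected multigraph. We identify it with the vector whose entries are $\pm1$ on its machines, according to the direction of traversal, and $0$ elsewhere.

\begin{lem}\label{lem:routes}
Every nonzero space $\cL(E,I)$ contains an elementary vector. In a network, the elementary vectors are the nonzero multiples of routes.
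\end{lem}
\begin{proof}
Remove the elements of $E$ one at a time. The dimension drops by at most one at each step and ends at zero, which gives the first claim.

A route spans $\cL(E,I)$ when $E$ is its support and $I$ is the set of reservoirs it passes through. Conversely, let $0\ne\pi\in\cL(E,I)$. A reservoir of $I$ that meets one machine in the support of $\pi$ meets another one. Start from one such machine and prolong the path as long as one of its ends lies in $I$. We either close a cycle, or obtain a path with intermediate nodes in $I$ and ends outside $I$. In both cases $\cL(E,I)$ contains a route.
\end{proof}

For a network with a single price, (H3) thus says that the drift of $X$ is a.e.\ nonzero and that no route $\pi$ has zero net yield $\kappa\cdot\pi$.

\section{The drift of an It\^o process on its zero set}\label{sec:ito}

The next lemma lets us differentiate an identity that holds only on a set of times of positive measure. It fails in general filtrations, sticky Brownian motion being a counterexample. The proof compares the process with a copy driven by a slightly perturbed noise. This idea is due to Tsirelson \cite{Ts} and was applied to sticky Brownian motion by Warren \cite{Wa}; see also \cite{Ba,EP} for the absence of strong solutions to the sticky equation. We use the lemma only as a tool and claim no priority for it.

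\begin{lem}\label{lem:ito}
Let $q$ be a real It\^o process in the filtration $\mathbb F$, with $\mathrm dq=g\dd s+h\cdot\mathrm dB$. Then $g=0$ a.e.\ on $\{q=0\}$.
\end{lem}
\begin{proof}
By stopping we may assume that $\int_0^T(|g|+|h|^2)\dd s$ is bounded. The occupation times formula gives $h=0$ a.e.\ on $\{q=0\}$. For $\rho\in(0,1)$ let $B':=\rho B+\sqrt{1-\rho^2}\,\tilde B$, with $\tilde B$ an independent Brownian motion. Let $q',g',h'$ be the functionals $q,g,h$ evaluated at $B'$. In the joint filtration $Q:=(q,q')$ is an It\^o process, and its diffusion matrix $\Sigma$ satisfies
\begin{equation}\label{eq:ell}
z^\top\Sigma z=(1-\rho)\big(z_1^2|h|^2+z_2^2|h'|^2\big)+\rho\,|z_1h+z_2h'|^2,\qquad z\in\R^2.
\end{equation}
The Hessian of $(|z|^2+\varepsilon)^{1/2}$ dominates $(|z|^2+\varepsilon)^{-3/2}z^\perp(z^\perp)^\top$, where $z^\perp=(-z_2,z_1)$. We apply It\^o's formula to this function, whose gradient is bounded by one, and let $\varepsilon\downarrow0$. By \eqref{eq:ell},
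\begin{equation}\label{eq:cone}
\E\int_0^T\one_{\{Q\in C\}}\frac{|h|^2+|h'|^2}{|Q|}\dd s<\infty,\qquad
C:=\Big\{z:\ z_1\ne0,\ \tfrac14\le\tfrac{z_2}{z_1}\le2\Big\}.
\end{equation}

Take a smooth $\chi\ge0$ supported in $[\frac14,2]$ and equal to $1$ on $[\frac12,\frac32]$. Put $H(z):=|z_1|\chi(z_2/z_1)$, with $H(z)=0$ if $z_1=0$. Then $H$ is smooth off the origin and
\begin{equation}\label{eq:H}
|z_1|\le H(z)+2|z_1-z_2|.
\end{equation}
Multiply $H$ by a smooth radial cutoff that vanishes for $|z|\le\varepsilon$ and equals $1$ for $|z|\ge2\varepsilon$. Uniformly in $\varepsilon$, the product has bounded gradient and Hessian bounded by a constant times $\one_C(z)/|z|$. By \eqref{eq:cone} and dominated convergence, It\^o's formula passes to the limit:
$$
\mathrm dH(Q)=\one_{\{Q\ne0\}}\Big(\nabla H(Q)\cdot\mathrm dQ+\tfrac12\operatorname{tr}\big(D^2H(Q)\Sigma\big)\dd s\Big).
$$
In particular $\one_{\{Q=0\}}\mathrm dH(Q)=0$.

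Let $L$ be the symmetric local time at zero of $q-q'$. By Tanaka's formula,
$$
\mathrm d|q-q'|=\operatorname{sgn}(q-q')\dd(q-q')+\mathrm dL,\qquad\operatorname{sgn}0:=0.
$$
The semimartingales $\Theta^\pm:=H(Q)+2|q-q'|\pm q$ are nonnegative by \eqref{eq:H}. The same formula therefore shows that $\int\one_{\{\Theta^\pm=0\}}\mathrm d\Theta^\pm$ is nondecreasing. Since $\Theta^\pm=0$ when $Q=0$, we get $\one_{\{Q=0\}}(2\dd L\pm g\dd s)\ge0$. Hence
$$
\E\int_0^T|g|\one_{\{q=q'=0\}}\dd s\le2\,\E[L_T]\le2\,\E|q_T-q'_T|+2\,\E\int_0^T|g-g'|\dd s.
$$
For every integrable functional $F$ one has $F(B')\to F(B)$ in $L^1$ as $\rho\uparrow1$. Indeed this is clear for bounded continuous $F$ and extends by density. We apply it to $q_T$, $g_s$ and $\one_{\{q_s=0\}}$. By dominated convergence the right-hand side tends to zero and the left-hand side to $\E\int_0^T|g|\one_{\{q=0\}}\dd s$.
\end{proof}

\section{Bang-bang property and uniqueness without controllability}\label{sec:main}

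The following necessary condition involves no multiplier and needs no constraint qualification.

\begin{theo}\label{teo:main}
Let (H1) and either (H2) or (H2)' hold, and let $u$ be optimal for \eqref{eq:J}. Then a.e.
$$
\mu_s\cdot\pi=0\qquad\text{for every }\pi\in\cL^u_s.
$$
\end{theo}
\begin{proof}
There are finitely many spaces $\cL(E,I)$, each with a finite basis. It is thus enough to fix $\pi\in\R^M$ and prove that $\mu\cdot\pi=0$ a.e.\ on $\{\pi\in\cL^u_s\}$. Put $p:=P\cdot\pi$.

\smallskip
\textit{Step 1: localization.} For rationals $\varepsilon>0$ and $t\le t_0<t_1\le T$, let $S$ be the progressive set of those $(s,\omega)$ with $s\in[t_0,t_1]$ for which $Y_{t_0}\pm2\varepsilon A\pi\in K$ and
$$
\begin{cases}
u_s\pm\varepsilon\pi\in U&\text{if }k=0,\\
u_{t_0}\pm2\varepsilon\pi\in U\ \text{ and }\ |\dot u_{e,s}|+\varepsilon|\pi_e|\le\bar r_e\text{ for all }e&\text{if }k=1.
\end{cases}
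$$
We only keep the sets for which $t_1-t_0\le1$ is so small that the conditions at $t_0$ imply $Y_s\pm\varepsilon A\pi\in K$, and $u_s\pm\varepsilon\pi\in U$ if $k=1$, on all of $[t_0,t_1]$. This is a deterministic restriction, because $K$ and $U$ are boxes and the Lipschitz constants are deterministic. These countably many sets cover $\{\pi\in\cL^u_s\}$ up to a null set, and we fix one of them. For almost every $\omega$ it has the following property.
\begin{itemize}
\item[$(*)$] Let $\phi\in W^{k+1,\infty}$ satisfy $|\phi^{(k+1)}|\le\varepsilon\one_S$, and let $\phi,\dots,\phi^{(k)}$ all vanish at $t_0$, or all vanish at $t_1$. Then $(u+\dot\phi\,\pi,\ Y+\phi\,A\pi)$ satisfies the dynamics and all the bounds on $[t_0,t_1]$.
\end{itemize}

\smallskip
\textit{Step 2: the room left for a correction.} Let $m(s):=1$ if $k=0$ and $m(s):=(1,s-t_0)^\top$ if $k=1$, so that $|m|\le2$ on $[t_0,t_1]$. For $s\ge t_0$ define the symmetric matrices
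$$
G_s:=\int_s^T\one_S(r)\,m(r)m(r)^\top\dd r,\qquad R_s:=\E[G_s\,|\,\F_s].
$$
The process $R$ is a martingale minus a time integral, hence continuous. Denote by $\ell(\cdot)$ the least eigenvalue. For $\delta\in(0,1)$ let
$$
\tau=\tau_\delta:=\inf\{s\ge t_0:\ \ell(R_s)\le\delta\}\le t_1,\qquad S_\delta:=S\cap\{s<\tau\}.
$$
On $\{\tau>t_0\}$ we have $\ell(R_\tau)=\delta$. As $\ell$ is concave, $\E[\ell(G_\tau)]\le\E[\ell(R_\tau)]\le\delta$. When $\delta\downarrow0$ the times $\tau_\delta$ increase to a limit $\tau_0$, and so $\ell(G_{\tau_0})=0$ a.s. A nonzero polynomial has finitely many zeros, so this forces $S\cap\{s\ge\tau_0\}$ to be null. It therefore suffices to prove that $\mu\cdot\pi=0$ a.e.\ on $S_\delta$, for fixed $\delta$.

\smallskip
\textit{Step 3: a nonanticipating correction.} Let $\alpha$ be progressively measurable with $|\alpha|\le\frac14\varepsilon\delta\,\one_{S_\delta}$. Set
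$$
\phi(s):=\int_t^s(s-r)^k\alpha_r\dd r,\qquad
\xi:=\int_t^T\alpha_r\,m(r)\dd r,\qquad
\theta:=\frac{2|\xi|}{\varepsilon\delta}\in[0,1].
$$
Let $\nu:=\theta^{-1}R_\tau^{-1}\xi$ if $\xi\ne0$, which implies $\tau>t_0$, and $\nu:=0$ otherwise. Then $\xi,\theta,\nu$ are $\F_\tau$-measurable and $|\nu|\le\varepsilon/2$. The function
$$
\psi(s):=\int_s^T(s-r)^k\,\one_S(r)\,m(r)\cdot\nu\dd r
$$
vanishes after $t_1$ and satisfies $|\psi^{(k+1)}|\le\varepsilon\one_S$. By $(*)$, the anticipating pair $(u+\dot\psi\pi,\ Y+\psi A\pi)$ satisfies the dynamics and all the bounds on $[\tau,T]$.

Assume (H2). We average this pair of paths with respect to a regular conditional law given $\F_\tau$:
$$
w_s:=\E[u_s+\dot\psi(s)\pi\,|\,\F_\tau],\qquad
W_s:=\E[Y_s+\psi(s)A\pi\,|\,\F_\tau],\qquad s\in[\tau,T].
$$
The bounds are convex and $\beta$ is deterministic. Hence $(w,W)$ again satisfies the dynamics and all the bounds, and it is known at time $\tau$. Under (H2)' we define only $W_\tau\in K$ by this formula, and let $(w,W)$ be a continuation from $W_\tau$ given by that assumption.

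For $0\le j\le k$ we can write $(\tau-r)^{k-j}=c_j\cdot m(r)$ with $c_j$ measurable with respect to $\F_\tau$. Then
\begin{equation}\label{eq:match}
\theta\,\E[\psi^{(j)}(\tau)\,|\,\F_\tau]=\theta\,c_j\cdot R_\tau\nu=c_j\cdot\xi=\phi^{(j)}(\tau).
\end{equation}
Now define
$$
(\tilde u,\tilde Y):=
\begin{cases}
(u+\dot\phi\,\pi,\ Y+\phi\,A\pi)&\text{on }[t,\tau),\\
(1-\theta)(u,Y)+\theta\,(w,W)&\text{on }[\tau,T].
\end{cases}
$$
By \eqref{eq:match}, $\tilde Y$ is continuous at $\tau$, and so is $\tilde u$ if $k=1$. Together with $(*)$ this gives $\tilde u\in\Uad$. From $J(\tilde u)\le J(u)$ we obtain
$$
\E\int_t^\tau\dot\phi(s)\,p_s\dd s\le\operatorname{diam}(U)\,\E\Big[\theta\int_0^T|P_s|\dd s\Big].
$$
Let $f:=p$ if $k=0$ and $f_s:=-\int_0^sp_r\dd r$ if $k=1$. In the second case $\int_t^\tau\dot\phi\,p\dd s=\int_t^T\alpha f\dd s-f_\tau\int_t^T\alpha\dd s$. In both cases there is thus an integrable $\Xi\ge1$, not depending on $\alpha$, such that
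\begin{equation}\label{eq:vi}
\E\int_t^T\alpha_sf_s\dd s\le\E\Big[\,\Xi\,\Big|\int_t^T\alpha_s\,m(s)\dd s\Big|\,\Big].
\end{equation}
By homogeneity, \eqref{eq:vi} holds for every bounded progressively measurable $\alpha$ that vanishes outside $S_\delta$.

\smallskip
\textit{Step 4: a local water value.} By \eqref{eq:vi}, the map $\int\alpha m\dd s\mapsto\E\int\alpha f\dd s$ is a well-defined linear functional of norm at most one on a subspace of $L^1(\Xi\dd\mathbb P;\R^{k+1})$. The Hahn-Banach theorem gives a random vector $\lambda$ with $|\lambda|\le\Xi$ such that
$$
\E\int_t^T\alpha_sf_s\dd s=\E\Big[\lambda\cdot\int_t^T\alpha_sm(s)\dd s\Big]
$$
for all these $\alpha$. In terms of the martingale $\lambda_s:=\E[\lambda|\F_s]$ this reads
$$
f_s-m(s)\cdot\lambda_s=0\qquad\text{a.e.\ on }S_\delta.
$$
If $k=0$, the left-hand side is an It\^o process with drift $\mu\cdot\pi$, and Lemma \ref{lem:ito} concludes the proof. If $k=1$, its drift is $-p_s-\lambda_{2,s}$, which vanishes a.e.\ on $S_\delta$ by Lemma \ref{lem:ito}. This is in turn an It\^o process with drift $-\mu\cdot\pi$, and we apply the lemma once more.
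\end{proof}

\begin{theo}\label{teo:unique}
Let (H1) and either (H2) or (H2)' hold, and let $\Uad\ne\emptyset$.
\begin{itemize}
\item[(i)] If $P=X\kappa$ for an It\^o process $X$ whose drift is a.e.\ nonzero on $[t,T]\times\Omega$, then all optimal controls have the same power output $\kappa\cdot u$.
\item[(ii)] If (H3) holds, there is exactly one optimal control, and it is bang-bang.
\end{itemize}
\end{theo}
\begin{proof}
Let $u,u'\in\Uad$ and let $\tilde u$ be their midpoint. A bound that is active for $\tilde u$ is active for both $u$ and $u'$. Moreover, the derivative of a Lipschitz function vanishes a.e.\ on its zero set. It follows, path by path, that
\begin{equation}\label{eq:diff}
(u-u')^{(k)}_s\in\cL^{\tilde u}_s\qquad\text{a.e.},
\end{equation}
where $(k)$ denotes the $k$-th time derivative. If $u$ and $u'$ are optimal, so is $\tilde u$. In case (i), Theorem \ref{teo:main} gives $\kappa\cdot(u-u')^{(k)}=0$. In case (ii), Theorem \ref{teo:main} and Lemma \ref{lem:routes} show that every optimal control is bang-bang, so $(u-u')^{(k)}=0$. When $k=1$ the initial values of $u$ and $u'$ agree, and both claims follow.
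\end{proof}

A first consequence concerns plants made of identical units that can only be on or off.

\begin{cor}
Under the assumptions of Theorem \ref{teo:unique}(ii), consider a network with $k=0$ in which $\bar u$ and $\beta$ take integer values. Then the optimal control is a.e.\ integer-valued.
\end{cor}
\begin{proof}
At almost every $(s,\omega)$ one has $(\beta_s+Au_s)_i=0$ for all binding $i$. This is a linear system for the flows of the free machines, with integer right-hand side. Its matrix is totally unimodular, and it has full column rank because $\cL^u_s=\{0\}$.
\end{proof}

A second consequence is that approximate solutions converge, even when they slightly violate the state constraints. Let $d_K$ denote the distance from $K$.

\begin{cor}\label{cor:approx}
Let (H1)--(H3) hold and let $(u,Y)$ be optimal. Let $u^n\in\mathcal U$, with states $Y^n$, satisfy $\liminf_nJ(u^n)\ge J(u)$ and $\E\int_t^Td_K(Y^n_s)\dd s\to0$. Then $\E\sup_s|Y^n_s-Y_s|\to0$. If $k=0$, also $u^n\to u$ in $L^1$ on $\{Y_s\in\operatorname{int}K\}$.
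\end{cor}
\begin{proof}
Every weak cluster point of $(u^n)$ is admissible and optimal, so $u^n\to u$ weakly. Let $\mathcal C$ be the set of deterministic controls, which is compact and metrizable in the weak topology, and let $\mathcal C_{\rm ad}$ be the closed subset of admissible ones. By \eqref{eq:diff} and the bang-bang property, almost every path of $u$ is an extreme point of $\mathcal C_{\rm ad}$.

Let $(\hat u,\tilde u)$ be a limit in law on $\mathcal C^2$ of a subsequence of $(u,u^n)$. Then $\tilde u\in\mathcal C_{\rm ad}$ a.s., and $\E[\tilde u\,|\,\hat u]=\hat u$ by weak convergence. A probability measure whose barycenter is extreme is a Dirac mass, so $\tilde u=\hat u$. The state depends continuously, in the uniform norm, on the control in $\mathcal C$, which proves the first claim. If $k=0$, then $u_e\in\{0,\bar u_e\}$ a.e.\ on $\{Y_s\in\operatorname{int}K\}$. There $u^n_e-u_e$ has a sign not depending on $n$, and weak convergence implies convergence in $L^1$.
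\end{proof}

\begin{rem}
By Jensen's inequality, Corollary \ref{cor:approx} applies to any minimizing sequence of the level-set problem of \cite[Section 5]{PV} at the optimal level.
\end{rem}

\section{Optimal feedback and the value function}\label{sec:feedback}

From now on $k=0$. In this section we assume (H2) and the following Markovian form of (H1) and (H3).
\begin{itemize}
\item[\bf(H4)] $P=X\kappa$, where $\kappa\cdot\pi\ne0$ for every elementary $\pi$, and $X=X^{t,x}$ solves
$$
\mathrm dX_s=b(s,X_s)\dd s+\sigma(s,X_s)\dd B_s,\qquad X_s=x\ \text{ for }s\le t.
$$
The coefficients are Borel, and Lipschitz with linear growth in $x$, uniformly in time. For all $t$ and all $x>0$, the process $X$ is positive and $b(s,X_s)\ne0$ a.e.\ on $[t,T]\times\Omega$.
\end{itemize}
The conditions on the price hold for
\begin{equation}\label{eq:igbm}
\mathrm dX_s=(a-bX_s)\dd s+\sigma X_s\dd B_s,\qquad a\ge0,\quad b\in\R,\quad\sigma>0,\quad(a,b)\ne(0,0),
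\end{equation}
because this process spends zero time at each level. This includes the geometric and the inhomogeneous geometric Brownian motions used in the experiments of \cite{PV}.

Let $\cD:=\{(t,y):\Uad\ne\emptyset\}$ be the controllable region. For $\zeta=(t,x,y)$ with $(t,y)\in\cD$ and $x>0$, let $V(\zeta)$ be the value of \eqref{eq:J}. Let $u^\zeta$ be the unique optimal control, extended by zero outside $[t,T]$. The function $V$ is concave in $y$ and $|V|\le C(1+x)$. We write $\zeta_r:=(r,X_r,Y_r)$ for the optimal state at time $r$.

\begin{lem}\label{lem:flow}
The set $\cD$ is closed and $V$ is Borel. The controls $u^\zeta$ have a version that is jointly measurable in $(\zeta,s,\omega)$ and depends only on the increments of $B$ after $t$. For $r\in[t,T]$ one has $(r,Y_r)\in\cD$ a.s.\ and $u^\zeta=u^{\zeta_r}$ a.e.\ on $[r,T]\times\Omega$. Finally,
\begin{equation}\label{eq:dpp}
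V(\zeta)\ge\E\Big[\int_t^rP_s\cdot w_s\dd s+V(r,X_r,Y^w_r)\Big]
\end{equation}
for every $w\in\mathcal U$ whose state satisfies $(s,Y^w_s)\in\cD$ on $[t,r]$, with equality for $w=u^\zeta$.
\end{lem}
\begin{proof}
The controls on $[0,T]$ form a compact metrizable space in the weak topology. The pairs $(\zeta,u)$ with $u$ admissible and zero before $t$ form a closed set, on which $J$ is continuous. Hence $\cD$ is closed, $V$ is upper semicontinuous, and $\zeta\mapsto u^\zeta$ has a Borel graph. This map is therefore Borel and has a jointly measurable version. Averaging this version over the Brownian path before $t$ preserves admissibility and the payoff, and gives the version required.

Freezing the Brownian path up to time $r$ turns $u^\zeta$ a.s.\ into an admissible control for $\zeta_r$. Thus $(r,Y_r)\in\cD$, and the conditional payoff after $r$ is at most $V(\zeta_r)$. On the other hand, any $w$ as in the statement can be continued by the optimal control from $(r,X_r,Y^w_r)$, which gives \eqref{eq:dpp}. For $w=u^\zeta$ this continuation is optimal, so it equals $u^\zeta$ by uniqueness.
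\end{proof}

We define a Borel function $\mathfrak u$ with values in $U$ by
\begin{equation}\label{eq:fb}
\mathfrak u_e(\zeta):=\limsup_{n\to\infty}\ n\,\E\int_t^{t+1/n}u^\zeta_{e,s}\dd s.
\end{equation}
For $(t,y)\in\operatorname{int}\cD$, the marginal value of the water used by machine $e$ is
$$
\Lambda_e(t,x,y):=\lim_{h\downarrow0}\frac{V(t,x,y-hA_e)-V(t,x,y)}{h}.
$$
The limit exists by concavity.

\begin{theo}\label{teo:feedback}
Let $k=0$ and let (H2) and (H4) hold. For every initial condition $\zeta$, the optimal control $u=u^\zeta$ satisfies:
\begin{itemize}
\item[(i)] $u_s=\mathfrak u(s,X_s,Y_s)$ a.e.;
\item[(ii)] a.e.\ on $\{(s,Y_s)\in\operatorname{int}\cD\}$, and for every machine $e$,
$$
u_{e,s}=\bar u_e\,\one_{\{\kappa_eX_s>\Lambda_e(s,X_s,Y_s)\}}.
$$
\end{itemize}
\end{theo}
\begin{proof}
By Lemma \ref{lem:flow}, the $n$-th term of \eqref{eq:fb} evaluated at $\zeta_s$ equals $\E[n\int_s^{s+1/n}u_{e,r}\dd r\,|\,\F_s]$. For almost every $s$ this tends a.s.\ to $u_{e,s}$, by Lebesgue's differentiation theorem and dominated convergence. This proves (i).

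The set in (ii) is covered, up to a null set, by countably many sets $[t_0,t_1)\times\Gamma$, with $\Gamma\in\F_{t_0}$, of the following kind. On $\Gamma$, the graph over $[t_0,t_1]$ of every trajectory issued from $Y_{t_0}$ keeps a fixed positive distance from the complement of $\cD$. Near these graphs $V$ is Lipschitz in $y$ with constant $C(1+x)$, by concavity. It suffices to prove that, a.e.\ on such a set,
\begin{equation}\label{eq:two}
u_{e,s}<\bar u_e\ \Longrightarrow\ \Lambda_e(\zeta_s)\ge\kappa_eX_s,\qquad\qquad
u_{e,s}>0\ \Longrightarrow\ \Lambda_e(\zeta_s)<\kappa_eX_s.
\end{equation}

For the first implication, freeze $\zeta_s=(s,x',y')$ and let $u'$ be the corresponding optimal control. By Lebesgue's theorem and Lemma \ref{lem:flow}, for almost every $(s,\omega)$ with $u_{e,s}<\bar u_e$ the unused volume $\int_s^r(\bar u_e-u'_e)$ is a.s.\ positive for all $r>s$. The time $\tau_h$ at which it reaches $h$ therefore decreases to $s$ as $h\downarrow0$. Starting from $y'-hA_e$, follow $u'$ but run machine $e$ at full capacity until $\tau_h$. The state stays within $h|A_e|$ of the optimal one and joins it at $\tau_h$. By \eqref{eq:dpp} with $r=t_1$, and with the price started from $(s,x')$,
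\begin{align*}
V(s,x',y'-hA_e)-V(s,x',y')
&\ge\kappa_e\,\E\int_s^{\tau_h\wedge t_1}X_r(\bar u_e-u'_{e,r})\dd r
-Ch\,\E\big[(1+X_{t_1})\one_{\{\tau_h>t_1\}}\big]\\
&=h\,\kappa_ex'+o(h).
\end{align*}

For the second implication, let $\mathcal S$ be the set of $\F_{t_1}$-measurable $\lambda$ that belong to the superdifferential $\partial_yV(\zeta_{t_1})$ on $\Gamma$ and vanish elsewhere. It is convex and weakly compact in $L^2$. For $w\in\mathcal U$, apply \eqref{eq:dpp} to $u+h(w-u)\one_{[t_0,t_1]\times\Gamma}$ and let $h\downarrow0$. A directional derivative of a concave function is a minimum over the superdifferential, and a minimizer can be selected measurably. We obtain
$$
\min_{\lambda\in\mathcal S}\ \E\Big[\one_\Gamma\int_{t_0}^{t_1}(P_s+A^\top\lambda)\cdot(w_s-u_s)\dd s\Big]\le0.
$$
By the minimax theorem, a single $\lambda\in\mathcal S$ works for all $w$. Put $\lambda_s:=\E[\lambda|\F_s]$ and $q_s:=P_s+A^\top\lambda_s$. Then $u_s$ maximizes $w\mapsto q_s\cdot w$ over $U$, a.e.\ on $[t_0,t_1]\times\Gamma$. The drift $\kappa_eb(s,X_s)$ of $q_e$ is a.e.\ nonzero, since coordinate vectors are elementary. By Lemma \ref{lem:ito}, $q_e\ne0$ a.e. Hence $u_{e,s}>0$ implies $q_{e,s}>0$.

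Finally, let $w$ be optimal from $(s,X_s,Y_s-hA_e)$, with $h>0$ small and rational. By Lemma \ref{lem:flow} and the supergradient inequality at time $t_1$, on $\Gamma$ we have
$$
V(s,X_s,Y_s-hA_e)-V(\zeta_s)\le\E\Big[\int_s^{t_1}q_r\cdot(w_r-u_r)\dd r\,\Big|\,\F_s\Big]-h\lambda_s\cdot A_e\le-h\lambda_s\cdot A_e.
$$
Thus $\Lambda_e(\zeta_s)\le\kappa_eX_s-q_{e,s}$, which completes the proof of \eqref{eq:two}.
\end{proof}

\begin{rem}
Where $V$ is differentiable in $y$ one has $\Lambda_e=-A_e\cdot\nabla_yV$, and (ii) is the rule obtained formally from the HJB equation. The theorem says that, in the interior of $\cD$, this rule is correct also at the kinks of $V$ and needs no supplement for ties.
\end{rem}

\section{Dams in series}\label{sec:series}

Suppose that reservoir $i$ discharges into reservoir $i+1$, and the last one into the sea. Dam $i$ has a turbine of yield $\eta_i>0$ and capacity $\bar v_i\ge0$. It also has a pump of yield $-\gamma_i\eta_i$, with $\gamma_i>1$, and capacity $\underline v_i\ge0$. The two-dam model of \cite{PV} is the case $N=2$, $\eta_1=\eta_2=1$, $\underline v_2=0$.

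A path traversed downstream has positive net yield, and the only cycles have net yield $\pm(\gamma_i-1)\eta_i$. So the condition on $\kappa$ in (H4) always holds. With a positive price it is never optimal to pump and generate simultaneously at the same dam. We can therefore use as controls the net releases $v_i\in[-\underline v_i,\bar v_i]$, with
$$
J(v)=\E\int_t^TX_s\sum_{i=1}^Nc_i(v_{i,s})\dd s,\qquad c_i(v):=\eta_i(v^+-\gamma_iv^-).
$$
Let $Z_0:=0$ and let $Z_i:=Y_1+\dots+Y_i$ be the water stored above dam $i$. We define $z$ from $y$ in the same way. The dynamics and the constraints become
\begin{equation}\label{eq:Z}
\dot Z_i=\beta_1+\dots+\beta_i-v_i,\qquad0\le Z_i-Z_{i-1}\le\bar y_i.
\end{equation}
Under (H2) and (H4), let $\mathfrak v$ be defined by \eqref{eq:fb} with the net releases in place of $u^\zeta$. The proof of Theorem \ref{teo:feedback}(i) shows that the optimal control is $v_s=\mathfrak v(s,X_s,Y_s)$. A discontinuous feedback could have other, nonoptimal, trajectories. The next theorem excludes this.

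\begin{theo}\label{teo:loop}
Consider dams in series with $k=0$, under (H2) and (H4). Let $x(\cdot)$ be any positive continuous function. Let $Y,Y'$ be absolutely continuous solutions, with graphs in $\cD$, of the closed-loop equation
\begin{equation}\label{eq:loop}
\dot Z_{i,s}=\beta_{1,s}+\dots+\beta_{i,s}-\mathfrak v_i(s,x(s),Y_s),\qquad i=1,\dots,N.
\end{equation}
Then $\max_i|Z_{i,s}-Z'_{i,s}|$ is nonincreasing. In particular, for every $(t,y)\in\cD$ and almost every price path, \eqref{eq:loop} has exactly one such solution starting from $y$, namely the optimal trajectory.
\end{theo}
\begin{proof}
First let $Z,Z'$ be the optimal trajectories from $(t,x,y)$ and $(t,x,y')$. Put $M_0:=\max_{0\le i\le N}(z_i-z_i')\ge0$ and
$$
\check Z_i:=Z_i\wedge(Z_i'+M_0),\qquad\hat Z_i:=(Z_i-M_0)\vee Z_i',\qquad0\le i\le N.
$$
These start from $z$ and $z'$, and $\check Z_0=\hat Z_0=0$. The constraints in \eqref{eq:Z} are preserved by common shifts, minima and maxima. For each $i$, the derivatives of $\check Z_i,\hat Z_i$ are a.e.\ a permutation of those of $Z_i,Z_i'$. So both new trajectories are admissible and the sum of the payoffs is unchanged. Both are then optimal, and uniqueness gives $\check Z=Z$, that is, $Z_i\le Z_i'+M_0$.

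If $z_i-z_i'=M_0$, this says that the cumulative release of dam $i$ is at least as large from $y$ as from $y'$. Therefore, at all points,
\begin{equation}\label{eq:kamke}
z_i-z_i'=\max_{0\le j\le N}(z_j-z_j')\quad\Longrightarrow\quad\mathfrak v_i(t,x,y)\ge\mathfrak v_i(t,x,y').
\end{equation}
Now let $Y,Y'$ solve \eqref{eq:loop}. The function $\max_{0\le j\le N}(Z_j-Z_j')$ is Lipschitz, and a.e.\ its derivative equals $\dot Z_i-\dot Z_i'$ for a maximizing index $i$. This is zero if $i=0$, and nonpositive otherwise by \eqref{eq:kamke}. Exchanging $Y$ and $Y'$ concludes the proof.
\end{proof}

\begin{theo}\label{teo:price}
Under the assumptions of Theorem \ref{teo:loop}, each $\mathfrak v_i$ is nondecreasing in the price in either of the following cases:
\begin{itemize}
\item[(i)] there are no pumps, and $b(s,\cdot)$ is nonincreasing for every $s$;
\item[(ii)] $N=1$, with or without a pump, and the price follows \eqref{eq:igbm}.
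\end{itemize}
\end{theo}
\begin{proof}
Let $x<x'$, and use primes for the problem started from $(t,x',y)$. It suffices to prove that $H_i:=(Z_i'-Z_i)^+$ vanishes. The trajectories $Z\vee Z'$ and $Z\wedge Z'$ are admissible, with releases $\hat v=v-\dot H$ and $\check v=v'+\dot H$. By uniqueness it is enough to show that $J'(\check v)\ge J'(v')$.

(i) By the comparison theorem, $D:=X'-X\ge0$. Integrating by parts,
\begin{align*}
J(\hat v)-J(v)+J'(\check v)-J'(v')&=\sum_i\eta_i\,\E\int_t^TD_s\dd H_{i,s}\\
&=\sum_i\eta_i\,\E\Big[D_TH_{i,T}-\int_t^TH_{i,s}\big(b(s,X_s')-b(s,X_s)\big)\dd s\Big]\ge0.
\end{align*}
The claim follows because $J(\hat v)\le J(v)$.

(ii) Put $g:=X\,(c(v)-c(\hat v))=X\,(c(\check v)-c(v'))$. For a stopping time $\tau$, consider the trajectory equal to $Z_s+H_s$ up to $\tau$ and to $Z_s+\min_{[\tau,s]}H$ afterwards. It lies between $Z$ and $Z\vee Z'$. After $\tau$ its release is a.e.\ equal to $v$ or $\hat v$, and is at least $v$. It is thus admissible, and since $c$ is increasing, the optimality of $v$ gives $\E\int_t^\tau g_s\dd s\ge0$.

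Now $X_s=\mathcal E_s(x+a\int_t^s\mathcal E_r^{-1}\dd r)$, where $\mathcal E$ is a geometric Brownian motion not depending on $x$. Hence $\varrho:=X'/X$ is positive, continuous and nonincreasing. With $\tau_l:=\inf\{s\ge t:\varrho_s\le l\}\wedge T$ we get
$$
J'(\check v)-J'(v')=\E\int_t^T\varrho_sg_s\dd s=\int_0^{x'/x}\E\Big[\int_t^{\tau_l}g_s\dd s\Big]\dd l\ge0.\qedhere
$$
\end{proof}

For dams in series, uniqueness needs neither (H2) nor (H2)'.

\begin{theo}\label{teo:random}
Consider dams in series with $k=0$ and any bounded progressively measurable inflow. Let the price be a positive It\^o process $X$ with $\E\int_0^TX_s\dd s<\infty$, whose drift $b_s$ is a.e.\ nonzero on $[t,T]\times\Omega$. If $\Uad\ne\emptyset$, there is exactly one optimal control.
\end{theo}
\begin{proof}
Let $v,v'$ be optimal and $\Delta:=Z'-Z$. Their midpoint is optimal too, so a.e.\ $c_j$ is affine between $v_j$ and $v_j'$, with a slope $\varsigma_j\in\{\eta_j,\gamma_j\eta_j\}$. Suppose that $\dot\Delta_i\ne0$ on a set of positive measure. At almost every point of this set $\Delta_i\ne0$, and $\dot\Delta_j=\dot\Delta_i$ whenever $\Delta_j=\Delta_i$. By countable exhaustion we find a nonempty $I\subseteq\{1,\dots,N\}$, a function $\chi\in C_c^\infty(\R\setminus\{0\})$, a number $\varepsilon>0$ and a progressive set $S$ of positive measure such that, on $S$,
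$$
\chi(\Delta_j)=\one_{\{j\in I\}}\ \text{ and }\ \chi'(\Delta_j)=0\ \text{ for all }j,\qquad|\dot\Delta_j|\ge\varepsilon\ \text{ for }j\in I,
$$
and $\sum_{j\in I}\varsigma_j$ equals a constant $\bar\varsigma>0$.

Let $\alpha$ be progressively measurable and supported in $S$, and put $\phi_s:=\int_t^s\alpha_r\dd r$. Take $\alpha$ so small that $|\alpha|\le\varepsilon/4$ and $|\phi|\sup|\chi'|\le1/4$. Define
$$
\tilde Z_j:=Z_j+F_s(\Delta_j),\qquad F_s(z):=z/2+\phi_s\chi(z).
$$
Since $F_s(0)=0$ and $0\le F_s'\le1$, each level $\tilde Y_j$ lies between $Y_j$ and $Y_j'$. Each release $\tilde v_j$ lies between $v_j$ and $v_j'$, by the bounds on $\alpha$ and $\phi$. So $\tilde v$ is admissible, and by Fubini's theorem
$$
J(\tilde v)-J(v)=-\E\int_t^T\alpha_sq_s\dd s,\qquad
q_s:=\bar\varsigma X_s+\E\Big[\int_{s\vee t}^TX_r\sum_j\varsigma_{j,r}\,\chi'(\Delta_{j,r})\,\dot\Delta_{j,r}\dd r\,\Big|\,\F_s\Big].
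$$
As $\alpha$ may have either sign, $q=0$ a.e.\ on $S$. But on $S$ the drift of $q$ is $\bar\varsigma b_s\ne0$, which contradicts Lemma \ref{lem:ito}.
\end{proof}

\begin{rem}
We do not prove uniqueness for the closed-loop equation of a general network, nor monotonicity in the price for several dams with pumps.
\end{rem}

\section{On the role of the assumptions}\label{sec:examples}

In all the examples $k=0$ and $t=0$.

\subsection{Driftless prices}
Take one dam with a turbine of unit yield, no pump and no inflow, and let $0<y<\bar uT$. If $X$ is a positive martingale, then $J(u)=\E[X_T\int_0^Tu_s\dd s]$. Every control that empties the reservoir is optimal.

\subsection{Routes with zero net yield}
Let $\cL(E,I)=\R\pi$ with $\pi\ne0$ and $\kappa\cdot\pi=0$. Choose $\bar u_e=\one_{\{e\in E\}}$, $\bar y_i=0$ for $i\in I$, and $\bar y_i$ large otherwise. Let $u^0$ and $y$ be the centers of $U$ and $K$, and let $\beta=-Au^0$. The admissible controls are the $U$-valued processes $u^0+\alpha_s\pi$, and all of them have the same payoff. So, for a single price with a.e.\ nonzero drift, a network has at most one optimal control for all nonnegative capacities, deterministic inflows and initial states if and only if no route has zero net yield.

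\subsection{Random inflows}
Without (H2) or (H2)' the bang-bang property can fail. Take $d=1$ and one dam with $U=[0,1]$, $K=[0,2]$, $y=1$ and $T=2$. For $s\le1$ let $\beta_s=\Phi(B_s)$, with $\Phi$ the normal distribution function. For $s>1$ let $\beta_s=2$ if $B_1>0$ and $\beta_s=-1$ otherwise. The constraints can be met on $[1,2]$ exactly when $Y_1\le1$ in the first case and $Y_1\ge1$ in the second.

Given $\F_s$ with $s<1$, there is positive probability that $B_1>0$ and $\int_s^1(1-\beta_r)\dd r$ is as small as we like. Admissibility therefore forces $Y_s\le1$, and symmetrically $Y_s\ge1$. On $[0,1]$ the reservoir must stay half full, with the turbine at part load $u_s=\beta_s$.

\subsection{Larger filtrations}
Let $q\ge0$ be a sticky Brownian motion, that is, a weak solution of $\mathrm dq=\one_{\{q=0\}}\dd s+\one_{\{q>0\}}\dd B$ with $q_0=0$, see \cite{EP}. Its zero set has positive measure. The net revenue $P_s:=-e^sq_s$ has strictly negative drift. Yet, for one dam so large that its bounds are never reached, every control that vanishes outside $\{q=0\}$ is optimal. Theorem \ref{teo:unique} thus needs more than $B$ being a Brownian motion in the operator's filtration.

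\end{document}
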